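# A Short Proof of Asymptotic Normality for Online Smooth Backfitting with Nonrandom Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yao and Zhao showed that online local linear smooth backfitting in generalized additive models has an oracle normal limit. We give a self-contained proof that uses no alternating projections, compact operators or Newton–Kantorovich theory. One deterministic operator is inverted by the additivity of variance, and its symmetry shows that the components do not interact to first order. We assume nonrandom bandwidths, a positive continuous design density, the usual smoothness, and a response moment of order above 5/2. Block sizes are arbitrary. The limit holds on the event that the estimates eventually solve their equations within a fixed neighborhood of the truth. This event has probability one for a suitable sequence of roots, and probability close to one for the recursion started from a large first block.

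*Key words and phrases:* Asymptotic normality; Generalized additive models; Smooth backfitting; Streaming data.

## 1. Introduction

A generalized additive model writes a transformed regression function as a sum of univariate components (Hastie and Tibshirani, 1990). Local linear smooth backfitting estimates each component as accurately as if the others were known. This was shown by Mammen et al. (1999) for the identity link and by Yu et al. (2008) for general links.

Yang et al. (2024) adapted the method to data arriving in blocks. They replace the score of each old block by a Taylor polynomial, and choose its bandwidth by the candidate method of Yang and Yao (2022). Their main result, Theorem 2 in the numbering of their supplement, is that the online components retain an oracle normal limit. Their bandwidth and efficiency results build on it. Related recursions are studied by Luo and Song (2020) for parametric models and by Yi et al. (2026) for univariate splines with a growing start-up sample.

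The existing proof has three layers. A linearized estimator is expanded in powers of a product of projections and analyzed by the techniques of Mammen et al. (1999). Its residual is bounded by adapting Lemma 6 of Yu et al. (2008). A Newton–Kantorovich argument, with a separate proof that the derivative is invertible, then passes to the estimator itself. The closest simplification we know is that of Hiabu et al. (2022). It treats the batch estimator with identity link, and it still relies on compactness and on the closedness of sums of subspaces, as in Bickel et al. (1993).

Our proof rests on three observations.

1. The quadratic form of the expected linearized operator dominates the second moment of a sum of independent variables. This gives its inverse directly.
2. A uniform rate slightly better than $N^{-1/5}$ suffices, since the error of linearization is its square. One contraction gives this rate and also controls the dependence on past estimates.
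3. The operator is symmetric. Hence any integral of the linearized error against a bounded function is an ordinary average with variance $O(1/N)$. The components interact only through such integrals.

These devices have precedents. Comparison with a product measure appears in Stone (1985, Lemma 1). Passing from $L^2$ to the supremum norm through the equation is familiar from Mammen et al. (1999). The third observation is the representer argument of semiparametric theory (Newey, 1994). Our contribution is to combine them so that no backfitting theory is needed. Beyond elementary facts, we use only the contraction principle, Bernstein's inequality and Lyapunov's central limit theorem.

We follow the description of the estimator in the preprint of Yang and Yao (2021) and in the supplement of Yang et al. (2024). The assumptions and statement are in our own form and have not been compared with the wording of the journal's main text. The supplement argues from a prespecified bandwidth order. We accordingly take the bandwidths to be nonrandom and do not treat plug-in choices. We also specify which roots are meant, since the equations of a fixed first block may have none.

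Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2. Methodology

### 2.1 Classical smooth backfitting

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ has density $p$ on $[0,1]^d$. For a known link $g$, the mean $m(x)=E(Y\mid X=x)$ satisfies
$$g(m(x))=\beta^*(x)=\beta_0^*+\sum_{j=1}^d\beta_j^*(x_j).$$
Given a variance function $V$, the quasi-score is
$$q(\theta,y)=\frac{y-g^{-1}(\theta)}{V(g^{-1}(\theta))\,g'(g^{-1}(\theta))}.$$
Primes on $q$ denote derivatives in $\theta$. Let $\varepsilon$, $W$ and $Q$ be the values of $q$, $-q'$ and $q''$ at $(\beta^*(X),Y)$, with a subscript $i$ for observation $i$. Then $E(\varepsilon\mid X)=0$ and
$$w(x):=E(W\mid X=x)\,p(x)=\frac{p(x)}{V(m(x))\,g'(m(x))^2}.$$
Put $w_j=\int w\,dx_{-j}$. The components are identified by $\int\beta_j^*w_j=0$.

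A parameter $\beta$ consists of a constant $\beta_0$ and continuous functions $\beta_j,\dot\beta_j$ on $[0,1]$. The true slope $\dot\beta_j^*$ is $\beta_j^{*\prime}$. The local linear fit to observation $i$ is
$$\beta^i(x)=\beta_0+\sum_j\beta^{ij}(x_j),\qquad \beta^{ij}(x_j)=\beta_j(x_j)+(X_{ij}-x_j)\dot\beta_j(x_j).$$
For a kernel $\mathcal K$ and bandwidths $\eta_{ij}$, set
$$\mathcal K_\eta(x,u)=\frac{\mathcal K((u-x)/\eta)}{\int_0^1\mathcal K((u-v)/\eta)\,dv},\qquad \kappa_{ij}(x_j)=\mathcal K_{\eta_{ij}}(x_j,X_{ij}),\qquad \kappa_i(x)=\prod_j\kappa_{ij}(x_j).$$
Each $\kappa_{ij}$ is a probability density on $[0,1]$. The smooth backfitting equations are
$$\sum_{i=1}^N\int\psi_i(\beta^i(x))\binom{1}{X_{ij}-x_j}\kappa_i(x)\,dx_{-j}=0\qquad\text{for all }j\text{ and }x_j. \tag{1}$$
The batch method takes $\psi_i=q(\cdot,Y_i)$ and bandwidths that do not depend on $i$.

### 2.2 Online smooth backfitting

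Suppose that block $k$ has $n_k\ge1$ observations. Put $N_K=n_1+\dots+n_K$, and let $k(i)$ be the block containing observation $i$. At time $K$, block $k$ is smoothed with bandwidths $\eta_{k|K,j}$, so that $\eta_{ij}=\eta_{k(i)|K,j}$. Write
$$\rho_{Kj,s}=N_K^{-1}\sum_{k\le K}n_k\,\eta_{k|K,j}^{\,s}.$$

The online estimate $\tilde\beta_K$ solves (1) with $N=N_K$ and the following scores.

- If $k(i)=K$, then $\psi_i=q(\cdot,Y_i)$.
- If $k(i)<K$, then $\psi_i$ is the Taylor polynomial of $q(\cdot,Y_i)$ of degree $\nu$ about $\tilde\beta_{k(i)}^i(x)$. We suppress its dependence on $x$.

The preprint uses $\nu=2$ and the supplement describes a linear approximation. We allow both $\nu=1$ and $\nu=2$.

Moving constants between $\beta_0,\dots,\beta_d$ does not affect (1), and roots are counted up to such shifts. The constants are fixed by
$$\sum_{i\le N_K}\int\widetilde W_i(x)\,\tilde\beta_K^{ij}(x_j)\,\kappa_i(x)\,dx=0,\qquad j=1,\dots,d, \tag{2}$$
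whenever the total weight is nonzero. Here
$$\widetilde W_i=-q'(\tilde\beta_{k(i)}^i,Y_i)-q''(\tilde\beta_{k(i)}^i,Y_i)\,(\tilde\beta_K^i-\tilde\beta_{k(i)}^i) \tag{3}$$
is the online version of the batch weight $-q'(\tilde\beta_K^i,Y_i)$. Proposition 1 below covers the variant that omits the last term of (3).

## 3. Theoretical Analysis

We work under the following conditions.

**(A1)** The density $p$ is continuous and positive on $[0,1]^d$.

**(A2)** The link $g$ is a $C^3$ map of an open interval onto $\mathbb R$ with $g'\ne0$, and $V$ is positive and $C^2$. The function $\operatorname{var}(Y\mid X=x)$ is continuous, and $E|Y|^\gamma<\infty$ for some $\gamma>5/2$.

**(A3)** Each $\beta_j^*$ belongs to $C^2[0,1]$.

**(A4)** The kernel $\mathcal K$ is a symmetric Lipschitz density supported in $[-1,1]$.

**(A5)** The bandwidths are nonrandom, and there are constants $c,C>0$ such that
$$cN_K^{-1/5}\le\eta_{k|K,j}\le\min(CN_k^{-1/5},1/2)\qquad\text{for all }k\le K.$$

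Condition (A5) covers the candidate method with a fixed number of nonrandom candidates of order $N_k^{-1/5}$ for block $k$.

To measure errors, consider tuples $f=(f_1,\dots,f_d)$ of continuous maps $[0,1]\to\mathbb R^2$, with norm $\|f\|=\max_j\sup|f_j|$. Put $e=(1,0)^\top$. Let $\mathcal H$ consist of the tuples for which $\int e^\top f_j$ does not depend on $j$. With $h_K=N_K^{-1/5}$, represent $\beta$ at time $K$ by
$$f_j=\big(\beta_j-\beta_j^*+a_j,\ h_K(\dot\beta_j-\beta_j^{*\prime})\big)^\top, \tag{4}$$
where the constants $a_j$ are determined by $f\in\mathcal H$ and $\sum_ja_j=\beta_0-\beta_0^*$.

Let $\delta_K$ represent $\tilde\beta_K$. Let $\mathcal B_K$ be the set of parameters with $\|f\|\le a$, where the fixed radius $a$ is given by Theorem 1. For any sequence $(\tilde\beta_K)$ of measurable functions of the data, define
$$\mathcal E=\{\tilde\beta_K\text{ lies in }\mathcal B_K\text{ and solves (1) for all large }K\}.$$

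**Theorem 1.** *Assume (A1)–(A5). There are $a>0$, $\alpha>1$ and a function $\pi(n)\to0$, not depending on the block sizes, with the following properties.*

1. *With probability at least $1-\pi(n_1)$, for every $K\ge1$, equation (1) has exactly one root in $\mathcal B_K$ provided that $\tilde\beta_k\in\mathcal B_k$ for all $k<K$.*
2. *Almost surely, if $\tilde\beta_k\in\mathcal B_k$ for all large $k$, then (1) has exactly one root in $\mathcal B_K$ for all large $K$.*
3. *Almost surely on $\mathcal E$, $\|\delta_K\|=O(h_K^\alpha)$.*

*If $\nu=1$ and $q'(\cdot,Y)<0$, the roots in parts 1 and 2 are the only roots of (1).*

For the main result, let $\mu_2=\int v^2\mathcal K(v)\,dv$ and
$$b_{Kj}=\tfrac12\mu_2\,\rho_{Kj,2}\,\beta_j^{*\prime\prime},\qquad \Sigma_j(x_j)=\frac{\int\mathcal K^2}{w_j(x_j)^2}\int E(\varepsilon^2\mid X=x)\,p(x)\,dx_{-j}.$$
When $\operatorname{var}(Y\mid X)=V(m(X))$, we have $\Sigma_j=\int\mathcal K^2/w_j$.

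**Theorem 2.** *Assume (A1)–(A5) and $P(\mathcal E)>0$, and normalize by (2)–(3). Fix $x_1,\dots,x_d\in(0,1)$. Under $P(\cdot\mid\mathcal E)$, as $K\to\infty$,*
$$\tilde\beta_{Kj}(x_j)-\beta_j^*(x_j)=b_{Kj}(x_j)+\frac1{N_Kw_j(x_j)}\sum_{i\le N_K}\varepsilon_i\kappa_{ij}(x_j)+o_p(N_K^{-2/5}), \tag{5}$$
*and*
$$\Big(\sqrt{N_K/\rho_{Kj,-1}}\,\{\tilde\beta_{Kj}(x_j)-\beta_j^*(x_j)-b_{Kj}(x_j)\}\Big)_{j\le d}\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{diag}\{\Sigma_j(x_j)\}\big). \tag{6}$$

**Remark 1.** Every version of this theorem needs a convention about roots. In logistic regression, all responses in the first block vanish with positive probability, and (1) then has no solution at $K=1$. Theorem 2 covers the natural conventions.

- *A consistent sequence of roots, in the sense of Cramér.* Take the root in $\mathcal B_K$ when there is exactly one, and $\beta^*$ otherwise. By Theorem 1, the second case occurs finitely often. Thus $P(\mathcal E)=1$ and (6) is unconditional, for any block sizes.
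- *The recursion with no exceptional steps.* Taking the root in $\mathcal B_K$ at every step gives $P(\mathcal E)\ge1-\pi(n_1)$. For a linear expansion with $q'<0$, this involves no choice.
- *Ordinary additive models.* For the identity link and constant $V$, equation (1) does not involve earlier estimates and eventually has a unique root. Hence $P(\mathcal E)=1$.

The next result is not needed for Theorem 2. It shows what changes if the weights in (2) are frozen at the earlier estimates.

**Proposition 1.** *In the setting of Theorem 2, omit the last term of (3). Then (5) and (6) hold with $b_{Kj}+\Gamma_{Kj}$ in place of $b_{Kj}$, where*
$$\Gamma_{Kj}=\frac{\mu_2}{2\int w}\sum_{l=1}^dE\{Q\,\beta_j^*(X_j)\,\beta_l^{*\prime\prime}(X_l)\}\Big(\sum_{k\le K}\frac{n_k}{N_K}\rho_{kl,2}-\rho_{Kl,2}\Big)$$
*and $X_j$ denotes the $j$th coordinate of $X$.*

This constant is zero for ordinary additive models, but it cannot be dropped in general. Take the Poisson log link, $d=1$, equal blocks and $\eta_{k|K}=h_k/2$. Let $\beta_1^*(x)=\sinh(x-x_0)$, with $x_0$ chosen to satisfy the identification condition. The expectation is then negative, and the last factor is asymptotic to $\frac23\rho_{K1,2}$.

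## 4. Concluding Remarks

The lower bound on the joint density is what makes the inversion in Lemma 1 elementary. The projection approach of Hiabu et al. (2022) works under weaker design conditions, which we do not cover. We have also not reproved the results of Yang et al. (2024) on the inner iteration, plug-in bandwidths or relative efficiency.

## Appendix: Proofs

### S.1 Notation and lemmas

We usually drop the index $K$, writing $N=N_K$ and $h=h_K$. The constants $c,C$ depend only on the model, the kernel and (A5). Bounds on quantities indexed by $i$ refer to $x$ in the support of $\kappa_i$.

We may assume $\gamma\le3$. Since $\gamma>5/2$, we can fix
$$\alpha>1\quad\text{with}\quad 3\alpha+5/\gamma<5.$$
In particular $\alpha<10/9$.

Put $U_i=1+|Y_i|$, so that $E(U_i^2\mid X_i)\le C$. The score $q$ is affine in $y$ with $C^2$ coefficients. Hence $q$, $q'$ and $q''$ at $(\theta,Y_i)$ are $O(U_i)$ for bounded $\theta$.

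Let $\lambda_i=h_{k(i)}/h$. Then $1\le\lambda_i\le(N/i)^{1/5}\le1/h$. For $0\le s<5$ and any fixed sequence $\omega_i\to0$, it follows that
$$N^{-1}\sum_i\lambda_i^s\le(1-s/5)^{-1},\qquad N^{-1}\sum_i\omega_i\lambda_i^s\to0. \tag{7}$$
In particular $\rho_{Kj,2}\le Ch^2$. By (A5) and Jensen's inequality, $\rho_{Kj,-1}\asymp1/h$.

Put $z_{ij}=(1,(X_{ij}-x_j)/h)^\top$. The denominator of $\mathcal K_\eta$ lies in $[\eta/2,\eta]$, so
$$|z_{ij}|\le C\lambda_i,\qquad |z_{ij}|\kappa_{ij}\le C/h,\qquad E\{U_i^2\kappa_i(x)\}\le C. \tag{8}$$

For a tuple $f$, write $f^i(x)=\sum_jz_{ij}^\top f_j(x_j)$. For continuous functions $v_i(x)$, define
$$S[v_i]_j(x_j)=N^{-1}\sum_i\int v_iz_{ij}\kappa_i\,dx_{-j},\qquad M[v_i]=N^{-1}\sum_i\int v_i\kappa_i\,dx.$$
Then $\int e^\top S[v_i]_j=M[v_i]$, so $S[v_i]\in\mathcal H$. For the inner product $\langle f,\phi\rangle=\sum_j\int f_j^\top\phi_j$, we have
$$\langle f,S[v_i]\rangle=M[f^iv_i]. \tag{9}$$
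The orthogonal projection $\Pi$ onto $\mathcal H$ adds constants with sum zero to the first coordinates. It satisfies $(\Pi f)^i=f^i$ and $\|\Pi f\|\le3\|f\|$.

Define $\widehat Af=S[W_if^i]$ and $A=E\widehat A$. Both operators are symmetric by (9), and $A\Pi=A$. Explicitly,
$$(Af)_j(x_j)=D_j(x_j)f_j(x_j)+\sum_{l\ne j}\int B_{jl}(x_j,x_l)f_l(x_l)\,dx_l, \tag{10}$$
where
$$D_j=N^{-1}\sum_iE(W_iz_{ij}z_{ij}^\top\kappa_{ij}),\qquad B_{jl}=N^{-1}\sum_iE(W_iz_{ij}z_{il}^\top\kappa_{ij}\kappa_{il}).$$
These matrices are continuous, and they are bounded by $C$ because of (7) and (8).

Finally, define the approximation errors
$$r_{ij}=\beta_j^*(X_{ij})-\beta^{*ij}(x_j),\qquad \bar r_{ij}=r_{ij}-b_{Kj}(x_j).$$
Both are at most $Ch_{k(i)}^2=C\lambda_i^2h^2$ in absolute value. Let $r_i$ and $\bar r_i$ be their sums over $j$, and set
$$\xi=S[\varepsilon_i+W_ir_i],\qquad \zeta=S[\varepsilon_i+W_i\bar r_i].$$
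In Lemmas 2 and 3, $T_i=T(X_i,Y_i)$ for a fixed function $T$ with $|T_i|\le CU_i$.

**Lemma 1.** *For every $K$, the operator $A$ is a bijection of $\mathcal H$, and $\|A^{-1}\|\le C$.*

**Lemma 2.** *With probability tending to one as $n\to\infty$, uniformly in the block sizes, the following bounds hold for all $K$ with $N_K\ge n$:*
$$\|\widehat A-A\|\le Ch^\alpha,\qquad \|S[T_i]-ES[T_i]\|\le Ch^\alpha,$$
$$\|S[v_i]\|\le C\quad\text{whenever }|v_i|\le U_i\lambda_i^{2\alpha}\text{ for all }i. \tag{11}$$
*In particular, they hold almost surely for all large $K$.*

**Lemma 3.** *Suppose that $E(T\mid X=x)$ is continuous. Then $ES[T_i\bar r_{il}]$ is $O(h^2)$ uniformly, and is $o(h^2)$ both at each interior point and in $L^1$. Moreover, $M[T_i\bar r_{il}]=o_p(h^2)$.*

**Lemma 4.** *Let $\Lambda=A^{-1}\zeta$.*

1. *Uniformly over nonrandom tuples $\phi$ with $\|\phi\|\le1$, $E\langle\phi,\Lambda\rangle^2=o(h^4)$.*
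2. *Uniformly in $x_j$, $E|\Lambda_j(x_j)|^2\le Ch^4$.*
3. *For fixed $x_j\in(0,1)$, $w_j(x_j)\,e^\top\Lambda_j(x_j)=N^{-1}\sum_i\varepsilon_i\kappa_{ij}(x_j)+o_p(h^2)$.*

### S.2 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $ch\le\eta\le1/2$ and $z=(1,(u-x)/h)^\top$. For each $x\in[0,1]$, one of $[x,x+\eta]$ and $[x-\eta,x]$ lies in $[0,1]$. Hence, for $y\in\mathbb R^2$ and one choice of sign,
$$\int_0^1(y^\top z)^2\mathcal K_\eta(x,u)\,du\ge\int_0^1(y_1\pm y_2v\eta/h)^2\mathcal K(v)\,dv\ge c|y|^2. \tag{12}$$
Since $w\ge c$, this gives $D_j\ge cI$.

Fix $i$ and consider the probability measure $\prod_j\mathcal K_{\eta_{ij}}(x_j,u_j)\,dx_j\,du_j$. Under it, the variables $Z_j=(1,(u_j-x_j)/h)f_j(x_j)$ are independent. Let $\vartheta_j$ be their means and $\bar\vartheta$ the average of these means. By (12), $\operatorname{var}Z_j\ge c\|f_j-\vartheta_je\|_2^2$. For $f$ in the $L^2$ closure $\mathcal H_2$ of $\mathcal H$, we obtain
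$$E\Big(\sum_jZ_j\Big)^2=\sum_j\operatorname{var}Z_j+d^2\bar\vartheta^2\ge c\sum_j\|f_j-(\vartheta_j-\bar\vartheta)e\|_2^2\ge c\|f\|_2^2.$$
The last step holds because the tuple $((\vartheta_j-\bar\vartheta)e)_j$ is orthogonal to $\mathcal H_2$.

As $w\ge c$, the left side is at most $C\,E\int W_i(f^i)^2\kappa_i\,dx$. Averaging over $i$ gives $\langle f,Af\rangle\ge c\|f\|_2^2$. The bounded symmetric operator $A$ is therefore invertible on $\mathcal H_2$, with $\|f\|_2\le C\|Af\|_2$.

If $Af\in\mathcal H$, solve (10) for $f_j$ using $D_j\ge cI$. This shows that $f$ is continuous and that $\|f\|\le C(\|Af\|+\|f\|_2)\le C\|Af\|$. ∎

*Proof of Lemma 2.* Let $\varphi_i(x,X_i)$ be an entry of one of
$$z_{ij}\kappa_{ij},\qquad z_{ij}z_{ij}^\top\kappa_{ij},\qquad z_{ij}z_{il}^\top\kappa_{ij}\kappa_{il}\ \ (l\ne j),\qquad h\lambda_i^{2\alpha}|z_{ij}|\kappa_{ij}.$$
By (7) and (8),
$$|\varphi_i|\le Ch^{-2\alpha},\qquad N^{-1}\sum_i\int|\varphi_i(x,u)|\,du\le C.$$
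Also, $\varphi_i$ is Lipschitz in $x$ with a constant polynomial in $N$. We claim that, with the stated probability,
$$\sup_x\Big|N^{-1}\sum_i\{T_i\varphi_i-E(T_i\varphi_i)\}\Big|\le h^\alpha. \tag{13}$$

By Borel–Cantelli, almost surely $\max_{i\le N}U_i\le N^{1/\gamma}$ for all large $N$. We may therefore replace $T_i$ by $T_i1\{U_i\le N^{1/\gamma}\}$. This changes the mean of the average by $O(N^{-1/\gamma})=o(h^\alpha)$, because $E(U_i^2\mid X_i)\le C$.

The truncated terms are bounded by $CN^{1/\gamma}h^{-2\alpha}$, and their variances sum to at most $CNh^{-2\alpha}$. At a fixed $x$, Bernstein's inequality bounds the probability of a deviation above $h^\alpha/2$ by
$$2\exp\{-c\min(h^{4\alpha-5},\,h^{3\alpha+5/\gamma-5})\}\le2\exp(-cN^c).$$
A union bound over a grid of polynomial size, and then over the values $N_K\ge n$, proves (13).

The first three choices of $\varphi_i$ give the first two assertions, with $T=W$ for the operator. The last choice, with $T_i=U_i$, gives $N^{-1}\sum_iU_i\lambda_i^{2\alpha}|z_{ij}|\kappa_{ij}\le C$. Indeed, the mean of this average is bounded by (7), and its deviation is at most $h^{\alpha-1}$. This implies (11). ∎

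*Proof of Lemma 3.* Put $G_i(x)=E\{T_i\bar r_{il}z_{ij}\kappa_i(x)\}$, so that $|G_i|\le C\lambda_i^3h^2$. Fix $x\in(0,1)^d$. Since $\eta_{ij}\le Ci^{-1/5}$, the boundary correction is inactive for large $i$. Taylor's formula, continuity and the symmetry of $\mathcal K$ then give
$$G_i(x)=\tfrac12\mu_2\,\beta_l^{*\prime\prime}(x_l)\,E(T\mid X=x)\,p(x)\,(\eta_{il}^2-\rho_{Kl,2})\,e+o(1)\lambda_i^3h^2,$$
where $o(1)\to0$ as $i\to\infty$, uniformly in $K$.

The leading terms average to zero, by the definition of $\rho_{Kl,2}$. By (7), $h^{-2}N^{-1}\sum_iG_i$ is thus bounded and tends to zero on $(0,1)^d$. Integration and dominated convergence give the claims about $ES[T_i\bar r_{il}]$. Finally, $M[T_i\bar r_{il}]$ has mean $o(h^2)$ and variance $O(1/N)=O(h^5)$. ∎

*Proof of Lemma 4.* The tuple $\chi=A^{-1}\Pi\phi$ is nonrandom, and $\|\chi\|\le C$ by Lemma 1. By symmetry and (9),
$$\langle\phi,\Lambda\rangle=\langle\chi,\zeta\rangle=M[\chi^i(\varepsilon_i+W_i\bar r_i)].$$
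This is an average of independent terms. Its mean is $o(h^2)$ by Lemma 3, and its variance is at most $CN^{-2}\sum_i\lambda_i^2=O(h^5)$. Part 1 follows.

Apply part 1 to the rows of $B_{jl}(x_j,\cdot)$ in (10). This gives
$$D_j(x_j)\Lambda_j(x_j)=\zeta_j(x_j)+o(h^2)\quad\text{in }L^2(P),\text{ uniformly in }x_j. \tag{14}$$
The mean of $\zeta_j(x_j)$ is $O(h^2)$. By (8), its variance is at most $CN^{-2}\sum_i\lambda_i/h=O(h^4)$. Since $D_j\ge cI$, part 2 follows.

Now fix an interior $x_j$. The term $S[W_i\bar r_i]_j(x_j)$ has mean $o(h^2)$ by Lemma 3. Its variance is $O(h^6)$, by the preceding calculation and $\bar r_i^2\le C\lambda_i^2h^2$. Continuity of $w_j$, symmetry of $\mathcal K$ and (7) show that the first row of $D_j(x_j)$ tends to $(w_j(x_j),0)$. The first row of (14), together with part 2, gives part 3. ∎

### S.3 Proof of Theorem 1

*Proof.* If $f$ represents $\beta$ as in (4), then $\beta^i=\beta^*(X_i)+f^i-r_i$. Define $R_i$ by
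$$\psi_i(\beta^*(X_i)+t)=\varepsilon_i-W_it+R_i(t).$$
Equation (1) becomes $F(f)=0$, where $F:\mathcal H\to\mathcal H$ is the $C^1$ map
$$F(f)=\xi-\widehat Af+S[R_i(f^i-r_i)].$$
We work where the bounds of Lemma 2 hold with $T=\varepsilon$. They give $\|\xi\|\le Ch^\alpha$.

Suppose that $\|\delta_k\|\le a\le1$ for $k_0\le k<K$, and put
$$\tau=h^\alpha\max\Big\{1,\ \max_{k_0\le k<K}\|\delta_k\|/h_k^\alpha\Big\}.$$
Then $\tau\le a$ as soon as $h^\alpha\le a$.

For $k_0\le k(i)<K$, let $s_i=\tilde\beta_{k(i)}^i-\beta^*(X_i)$. By (A5),
$$|s_i|+|r_i|\le C(\|\delta_{k(i)}\|+h_{k(i)}^2)\le C\min(1,\tau\lambda_i^\alpha).$$
For either value of $\nu$ and all $t$, Taylor's formula gives
$$|R_i(t)|\le CU_i(|s_i|+|t|)^2,\qquad |R_i'(t)|\le CU_i(|s_i|+|t|).$$
For the current block, these bounds hold for bounded $t$, with $s_i$ replaced by zero. That suffices because $\lambda_i=1$ there. Since $|f^i|\le C\lambda_i\|f\|$, Lemma 2 yields
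$$\|F(0)-\xi\|\le C\tau^2,\qquad \|F'(f)+A\|\le C(\tau+\|f\|)\quad\text{for }\|f\|\le a, \tag{15}$$
apart from the contribution of the blocks before $k_0$.

Those blocks contain finitely many observations. For each of them, $R_i$ is a polynomial of degree at most two whose coefficients are bounded in $x$ and $K$. By (8), they contribute $O(h^4)=o(\tau^2)$ to the first bound and $O(h^2)=o(\tau)$ to the second. So (15) holds for large $K$, with $C$ not depending on these blocks or on $a$.

Consider $\Phi(f)=f+A^{-1}F(f)$. By Lemma 1 and (15), we can fix $a$ so small that, for large $N$,
$$\|\Phi'(f)\|\le\tfrac12\quad\text{for }\|f\|\le a,\qquad \|\Phi(0)\|\le Ch^\alpha+\tau/4\le a/2.$$
Thus $\Phi$ is a contraction of the ball $\|f\|\le a$. Its fixed point is the unique root of $F$ in this ball, and has norm at most $2\|\Phi(0)\|$. This proves part 2. When $k_0=1$, the required lower bound on $N$ is nonrandom, so Lemma 2 with $n=n_1$ proves part 1.

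On $\mathcal E$, the root is $\delta_K$ for large $K$. Hence
$$\frac{\|\delta_K\|}{h_K^\alpha}\le C+\frac12\max_{k_0\le k<K}\frac{\|\delta_k\|}{h_k^\alpha}.$$
By induction these ratios are bounded, which proves part 3. In particular $\tau=O(h^\alpha)$. Inserting (15) into $0=F(0)+\int_0^1F'(t\delta_K)\delta_K\,dt$ also gives
$$\|A\delta_K-\xi\|=O(h^{2\alpha})\quad\text{almost surely on }\mathcal E. \tag{16}$$

Finally, suppose that $\nu=1$ and $q'<0$, so that every $\psi_i$ is strictly decreasing. For two roots $f$ and $\bar f$, apply (9) to $\langle f-\bar f,F(f)-F(\bar f)\rangle=0$. This forces $(f-\bar f)^i\kappa_i=0$ for all $i$, so $\widehat A(f-\bar f)=0$. By Lemmas 1 and 2, $\widehat A$ is injective on $\mathcal H$ for large $N$. Hence $f=\bar f$. ∎

### S.4 Proof of Theorem 2

*Proof.* We work on $\mathcal E$. Bounds written $O(\cdot)$ hold almost surely, with a possibly random constant that is uniform in $i$, $K$ and $x$. Statements in probability under $P$ remain true under $P(\cdot\mid\mathcal E)$.

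*Step 1: the expansion up to a constant.* Let $b=(b_{Kj}e)_j$ and $\Delta=\Pi(\delta_K-b)$. Since $\zeta=\xi-\widehat Ab$ and $\|b\|\le Ch^2$, Theorem 1, (16) and Lemmas 1–2 give
$$\|\Delta\|=O(h^\alpha),\qquad \|\Delta-\Lambda\|=O(h^{2\alpha})=o(h^2). \tag{17}$$
By construction, there are random constants $c_j$ such that
$$\tilde\beta_{Kj}=\beta_j^*+b_{Kj}+e^\top\Delta_j+c_j.$$
By (17) and Lemma 4(3), expansion (5) follows once we show that $c_j=o_p(h^2)$.

*Step 2: the constant.* Put $t_{ij}=z_{ij}^\top\Delta_j-\bar r_{ij}$ and $t_i=\sum_jt_{ij}$. Then
$$\tilde\beta_K^{ij}=\beta_j^*(X_{ij})+c_j+t_{ij},\qquad \tilde\beta_K^i=\beta^*(X_i)+t_i.$$
For any $T$ as in Lemma 3, (17) and Lemmas 2–4 give
$$M[T_it_{il}]=\int(ES[T_i])_l^\top\Lambda_l-M[T_i\bar r_{il}]+O(h^{2\alpha})=o_p(h^2). \tag{18}$$

Now let $s_i=\tilde\beta_{k(i)}^i-\beta^*(X_i)$ for all $i\le N$. Both $s_i$ and $t_{ij}$ are $O(h_{k(i)}^\alpha)=O(\lambda_i^\alpha h^\alpha)$. By continuity of $q''$, the weights (3) satisfy
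$$\widetilde W_i=W_i-Q_it_i+J_i,\qquad |J_i|\le\omega_iU_i(|s_i|+|t_i|),$$
where the random sequence $\omega_i\to0$ does not depend on $K$. Substituting into (2) and using (11), we get
$$-c_jM[\widetilde W_i]=M[W_i\beta_j^*(X_{ij})]+M[W_it_{ij}]-M[Q_i\beta_j^*(X_{ij})t_i]+M[J_i\beta_j^*(X_{ij})]+O(h^{2\alpha}). \tag{19}$$
Here $M[\widetilde W_i]\to\int w>0$. The first term on the right is a centered sample mean, so it is $O_p(N^{-1/2})$. The next two are $o_p(h^2)$ by (18).

In the fourth term, any fixed number of observations contributes $O(1/N)$. Since $\omega_i\to0$, it suffices to prove
$$M[U_i(|s_i|+|t_i|)]=O_p(h^2). \tag{20}$$
Let $\Lambda_k$ and $b_k$ be the tuples $\Lambda$ and $b$ at time $k$, and form $\Lambda_k^i$ with $h_k$ in place of $h$. For $k\in\{k(i),K\}$, (17) gives
$$\tilde\beta_k^i-\beta^*(X_i)=\Lambda_k^i+b_k^i-r_i+O(h_{k(i)}^{2\alpha})=\Lambda_k^i+O(h_{k(i)}^2). \tag{21}$$

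The tuple $\Lambda_k$ is a sum of independent terms, one for each observation. By Lemma 1 and (8), the $i$th term has norm at most $CU_ih_k^4$. The sum of the other terms is independent of observation $i$. By Lemma 4(2), its $L^2(P)$ norm at each point is at most $Ch_k^2$. Therefore
$$E\int U_i|\Lambda_k^i|\kappa_i\,dx\le C(h_{k(i)}/h_k)\,h_k^2\le C\lambda_i^2h^2.$$
Averaging over $i$ proves (20), and hence (5).

*Step 3: the normal limit.* Consider the independent centered vectors with coordinates
$$(N\rho_{Kj,-1})^{-1/2}\,\varepsilon_i\kappa_{ij}(x_j)/w_j(x_j).$$
The normalizing factor has order $h^3$. A change of variables and (7) show that the variances sum to $\Sigma_j(x_j)+o(1)$. By (8), the covariances between different coordinates sum to $O(Nh^6)=o(1)$. Each vector has length at most $Ch^2U_i$, so the moments of order $\gamma$ sum to $O(h^{2\gamma-5})=o(1)$. Lyapunov's theorem gives the limit in (6) for their sum under $P$.

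The same limit holds under $P(\cdot\mid\mathcal E)$, by the mixing argument of Rényi (1958). Indeed, $\mathcal E$ can be approximated in probability by events depending on finitely many observations. Those observations contribute $o(1)$ to the sum and are independent of the remaining terms. Together with (5), this proves (6). ∎

### S.5 Proof of Proposition 1

*Proof.* Only Step 2 changes. We now have $\widetilde W_i=W_i-Q_is_i+J_i$, with the same bound on $J_i$. Put $T_i=Q_i\beta_j^*(X_{ij})$. The argument for (19), followed by (21) and Lemma 3, gives
$$c_jM[\widetilde W_i]=M[T_i(b_{k(i)}^i-b_K^i)]+M[T_i\Lambda_{k(i)}^i]+o_p(h^2).$$
The first term has variance $O(1/N)$. By (7) and the continuity of $\beta_l^{*\prime\prime}$, its mean is $\Gamma_{Kj}\int w+o(h^2)$. It remains to show that the second term is $o_p(h^2)$.

Let $H_i$ be $T_i\int\Lambda_{k(i)}^i\kappa_i\,dx$ with the $i$th term of $\Lambda_{k(i)}$ deleted. The deletions change the average by $O_p(h^4)$, and $EH_i^2\le C$.

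Let $E_i$ denote integration over observation $i$ alone. Then $E_iH_i$ is the inner product of a bounded nonrandom tuple with the reduced $\Lambda_{k(i)}$. By Lemma 4(1) and (7), $N^{-1}\sum_iE|E_iH_i|=o(h^2)$.

For $i'\ne i$, split $H_i-E_iH_i$ into the part coming from the $i'$th term of $\Lambda_{k(i)}$, if there is one, and the rest. The first part has $L^2(P)$ norm at most $Ch_{k(i)}^4$. The second does not involve observation $i'$, and $E_i$ annihilates both. Split $H_{i'}-E_{i'}H_{i'}$ in the same way. Only the two first parts contribute to the covariance, whose absolute value is thus at most $Ch_{k(i)}^4h_{k(i')}^4$.

By (7), the average of $H_i-E_iH_i$ has variance $O(N^{-1}+h^8)=o(h^4)$. Hence $c_j=\Gamma_{Kj}+o_p(h^2)$. ∎
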